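\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Quantum Snapshotting and Temporal State Tomography via Polarization and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Temporal state tomography recovers the states and the dynamics of a quantum system from one sequential experiment. Its theory rests on two theorems of Jia: a single quantum instrument can form a basis of all superoperators, and linear postprocessing of its outcomes obeys a sample complexity bound. We give short proofs of both from the definitions. The instrument is read off from the polarization identity and made into a basis by merging outcomes, with no Choi isomorphism, auxiliary informationally complete measurement, or matrix square root. The sample bound follows from Markov's inequality and a count of index tuples. It holds for the same instruments, estimator and norms as the original bound, and it drops the explicit dependence on the number of outcomes.
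\end{abstract}

\maketitle

\emph{Introduction.} ---
The correlations of a quantum system across several times can be collected in one operator, called a temporal state. Examples include pseudo-density operators~\cite{FJV}, states over time~\cite{FP}, and the Kirkwood--Dirac (KD) and Margenau--Hill (MH) states built from temporal quasiprobability distributions (TQDs)~\cite{JMK,JX}. Jia~\cite{Jia} formulated the problem of learning such an operator.

\begin{definition}[Temporal state tomography (TST)]\label{def:TST}
Fix a norm and $\varepsilon,\delta\in(0,1)$. A TST scheme uses $N$ independent runs of an unknown process. With probability at least $1-\delta$, it must return a temporal state within distance $\varepsilon$ of the true one.
\end{definition}

The maps that define a TQD are usually not physical operations. Extending the quantum snapshotting of Wang \emph{et al.}~\cite{Wang}, Ref.~\cite{Jia} overcomes this with two theorems. The first provides an instrument whose branches are a basis of all superoperators. Its proof takes a positive operator basis on the joint input--output space, normalizes it by an inverse square root to obtain an informationally complete POVM (IC-POVM), as in Ref.~\cite{CFS}, and applies Choi's theorem. The second bounds the number of runs. Its proof applies Hoeffding's inequality to each outcome, takes a union bound, and converts between norms.

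Here we prove both theorems by expanding a square and letting cross terms average to zero. The average is over a phase in the first theorem and over independent runs in the second. No result of the cited papers is used in the proofs. As in Ref.~\cite{Jia}, all Hilbert spaces are finite dimensional.

\vspace{1em}
\emph{Multi-time processes and their temporal states.} ---
Take an initial state $\rho_{t_0}$ and completely positive trace-preserving (CPTP) maps $\mathcal E_\ell$ from time $t_{\ell-1}$ to time $t_\ell$, for $\ell=1,\dots,n$. Inserting an arbitrary superoperator $\mathcal F_\ell$ at each time gives the multilinear form
\begin{equation}\label{eq:W}
W(\mathcal F_n,\dots,\mathcal F_0)
=\Tr[\mathcal F_n\circ\mathcal E_n\circ\cdots\circ\mathcal E_1\circ\mathcal F_0(\rho_{t_0})].
\end{equation}
A TQD is a table of values $W(\mathcal P_{\beta_n},\dots,\mathcal P_{\beta_0})$, where the $\mathcal P_\beta$ are chosen phase-space operations.

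The doubled KD state is the unique operator $\Upsilon$ such that
\begin{equation}\label{eq:KD}
\Tr\Big[\Upsilon\bigotimes_{\ell}(A_\ell\otimes B_\ell)\Big]
=W(A_n\bullet B_n,\dots,A_0\bullet B_0)
\end{equation}
for all operators $A_\ell,B_\ell$, where $A\bullet B$ denotes the map $\rho\mapsto A\rho B$. Tracing out all the $A$ factors gives the right KD state, and tracing out all the $B$ factors gives the left one. The MH states are the Hermitian parts of these operators. For a process with memory, the $\mathcal E_\ell$ also act on an environment. The form $W$ is still multilinear, and everything below applies unchanged.

\vspace{1em}
\emph{Quantum snapshotting by polarization.} ---
A quantum instrument is a finite family of completely positive (CP) maps whose sum is trace preserving. Each member is then automatically trace nonincreasing. Merging several outcomes into one, that is, adding their maps, gives another instrument.

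\begin{theorem}[Theorem 1 of Ref.~\cite{Jia}]\label{thm:basis}
For any $\mathcal H_{\rm i}$ and $\mathcal H_{\rm o}$, of dimensions $d_{\rm i}$ and $d_{\rm o}$, there is an instrument $\{\mathcal I_\alpha\}$ such that every linear map $\mathcal F:\mathbf B(\mathcal H_{\rm i})\to\mathbf B(\mathcal H_{\rm o})$ has a unique expansion
\begin{equation}\label{eq:expand}
\mathcal F=\sum_\alpha\chi_\alpha\,\mathcal I_\alpha,\qquad \chi_\alpha\in\mathbb C.
\end{equation}
\end{theorem}

\begin{proof}
List the $D=d_{\rm i}d_{\rm o}$ matrix units $|b\rangle\langle a|:\mathcal H_{\rm i}\to\mathcal H_{\rm o}$ as $E_1,\dots,E_D$. The map $\mathcal S_{jk}(\rho)=E_j\rho E_k^\dagger$ copies one entry of $\rho$ to one position of the output, so these $D^2$ maps are the standard basis of the superoperator space. Put $c=2Dd_{\rm o}$. For all $j,k$ and each cube root of unity $z$, define the CP map
\begin{equation}\label{eq:K}
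\mathcal K_{jkz}(\rho)=\frac1{3c}\,(E_j+zE_k)\,\rho\,(E_j+zE_k)^\dagger .
\end{equation}
Expanding the product gives $3c\,\mathcal K_{jkz}=\mathcal S_{jj}+\mathcal S_{kk}+\bar z\,\mathcal S_{jk}+z\,\mathcal S_{kj}$. Since $\sum_z z=\sum_z z^2=0$,
\begin{equation}\label{eq:polar}
c\sum_z\mathcal K_{jkz}=\mathcal S_{jj}+\mathcal S_{kk},\qquad
c\sum_z z\,\mathcal K_{jkz}=\mathcal S_{jk}.
\end{equation}
By the first identity, the sum of all the $\mathcal K_{jkz}$ is $\Delta=\sum_j\mathcal S_{jj}/d_{\rm o}$, which is the trace-preserving map $\rho\mapsto\Tr(\rho)\,\mathbb I/d_{\rm o}$. So they form an instrument. By the second identity, they span all superoperators.

Extend the nonzero vector $\Delta$ to a basis by adjoining members $\mathcal I_1,\dots,\mathcal I_{D^2-1}$ of this spanning family. Merge all the other outcomes into a single outcome $\mathcal I_0$. The resulting instrument has $D^2$ members, and their span contains $\Delta=\sum_\alpha\mathcal I_\alpha$ as well as $\mathcal I_1,\dots,\mathcal I_{D^2-1}$. It is therefore a basis.
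\end{proof}

The second identity in Eq.~\eqref{eq:polar} is the classical polarization identity. Sums of two operators with a relative phase were used to simulate unphysical maps by Buscemi \emph{et al.}~\cite{BDOV} and by Mitarai and Fujii~\cite{MF}. Reference~\cite{BDOV} also expands any Hermiticity-preserving map in an instrument adapted to that map. Shu~\cite{Shu} reduces an IC-POVM to a minimal one by merging outcomes in two stages; starting the basis from $\Delta$ does this in one. Spanning instruments are also familiar from process tensor tomography~\cite{MM}, where they are usually assembled from an IC-POVM and a spanning set of states. The proof above needs neither as input, because the same expansion yields both normalization and completeness.

\vspace{1em}
\emph{Temporal state tomography from the snapshots.} ---
Apply a spanning instrument with $m_\ell$ outcomes at each time $t_\ell$. There are $M=\prod_\ell m_\ell$ outcome strings $\vec\alpha$, with probabilities $p(\vec\alpha)=W(\mathcal I_{\alpha_n},\dots,\mathcal I_{\alpha_0})$. Expanding each $\mathcal F_\ell$ as in Eq.~\eqref{eq:expand} gives
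\begin{equation}\label{eq:post}
W(\mathcal F_n,\dots,\mathcal F_0)=\sum_{\vec\alpha}\chi^{(n)}_{\alpha_n}\cdots\chi^{(0)}_{\alpha_0}\,p(\vec\alpha).
\end{equation}
Thus one experiment determines every TQD. By Eq.~\eqref{eq:KD}, each matrix entry of a KD state is also a value of $W$. Hence there are operators $T_{\vec\alpha}$, independent of the process, such that
\begin{equation}\label{eq:T}
\Upsilon=T(p),\qquad T(x):=\sum_{\vec\alpha}x_{\vec\alpha}T_{\vec\alpha}\quad(x\in\mathbb R^M).
\end{equation}
For an MH state, replace each $T_{\vec\alpha}$ by its Hermitian part.

The estimator is $\hat\Upsilon=T(\hat p)$, where $\hat p$ lists the frequencies observed in $N$ runs. To return a valid temporal state, as Definition~\ref{def:TST} asks, take a nearest point to $\hat\Upsilon$ in the closed set of admissible states. That point is no farther from $\hat\Upsilon$ than $\Upsilon$ is, so the error at most doubles.

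\vspace{1em}
\emph{Sample complexity by counting.} ---
For any norm $\|\cdot\|$ on operators, set
\begin{equation}
\kappa=\sup\{\|T(x)\|:x\in\mathbb R^M,\ \|x\|_2=1\}.
\end{equation}
For the Schatten norms, these are exactly the reconstruction constants of Ref.~\cite{Jia}.

\begin{theorem}[Sample complexity]\label{thm:sample}
Take any instruments and any map $T$ satisfying Eq.~\eqref{eq:T}, and let $\varepsilon,\delta\in(0,1)$. Then $\mathbb P(\|\hat\Upsilon-\Upsilon\|\ge\varepsilon)\le\delta$ for every positive integer
\begin{equation}\label{eq:N}
N\ge\frac{15\,\kappa^2}{\varepsilon^2}\Big\lceil\ln\frac1\delta\Big\rceil .
\end{equation}
\end{theorem}

This contains Theorem~2 of Ref.~\cite{Jia}, which asserts that $O(\kappa^2M\varepsilon^{-2}\log(M/\delta))$ runs suffice. Indeed, for $M\ge2$ we have $\lceil\ln(1/\delta)\rceil\le1+\ln(1/\delta)\le M\ln(M/\delta)$, and for $M=1$ the estimator is exact.

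The proof, given in full in the Appendix, expands one even power of $\|\hat p-p\|_2$ and counts the terms that survive averaging. It never separates the coordinates of $\hat p$, which is why $M$ does not appear. This is the classical moment method (see Sec.~2.1 of Ref.~\cite{Tao}), applied to inner products. Rates free of $M$ are themselves known: see Waggoner~\cite{Waggoner} for learning distributions, and de Gois and Kleinmann~\cite{GK} for state tomography. Reference~\cite{Jia} also quotes such a rate for process tensors. The usual derivations invoke McDiarmid's inequality or a vector Bernstein inequality. Counting avoids these tools at the price of a larger numerical constant.

\vspace{1em}
\emph{Examples.} ---
Both the basis and the postprocessing can be written in closed form.

(i) Let $\omega=e^{2\pi i/3}$. In the proof of Theorem~\ref{thm:basis}, one may keep the outcomes $\mathcal K_{jk\omega}$ with $(j,k)\ne(D,D)$. To check this, note that $3c\,\mathcal K_{jj\omega}=\mathcal S_{jj}$, so the kept outcomes and $\Delta$ span every $\mathcal S_{jj}$. For $j\ne k$, the outcomes $\mathcal K_{jk\omega}$ and $\mathcal K_{kj\omega}$ then supply $\bar\omega\mathcal S_{jk}+\omega\mathcal S_{kj}$ and $\omega\mathcal S_{jk}+\bar\omega\mathcal S_{kj}$. These are independent because $\omega^2\ne\bar\omega^2$.

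(ii) For tomography the outcomes need not be merged. Use Eq.~\eqref{eq:K} at each time, with $d_{\rm i}=d_{\rm o}=d_{t_\ell}$, so that $c=2d_{t_\ell}^3$. Expanding $A$ and $B$ in matrix units and applying Eq.~\eqref{eq:polar} gives
\begin{equation}
A\bullet B=\sum_{j,k,z}c\,z\Tr(E_j^\dagger A)\Tr(E_kB)\,\mathcal K_{jkz}.
\end{equation}
By Eqs.~\eqref{eq:KD} and \eqref{eq:post}, the doubled KD state is therefore reconstructed by
\begin{equation}
T_{\vec\alpha}=\bigotimes_\ell\big(2d_{t_\ell}^3\,z_\ell\,E_{j_\ell}^\dagger\otimes E_{k_\ell}\big),\qquad \alpha_\ell=(j_\ell,k_\ell,z_\ell).
\end{equation}
Each run updates a single matrix entry, and no Gram matrix has to be inverted. Partial traces and Hermitian parts give the other temporal states.

\vspace{1em}
\emph{Conclusion and discussion.} ---
The snapshotting theorem reduces to the two phase sums in Eq.~\eqref{eq:polar} and the extension of a vector to a basis. The sample complexity bound reduces to one moment estimate, which also removes the factor $M$ and the $M$ inside the logarithm. The dimensions and the number of time steps then enter only through $\kappa$. We chose the instrument for ease of verification and do not claim that it minimizes $\kappa$. The search for optimal instruments, proposed in Ref.~\cite{Jia}, is not addressed here.

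\appendix

\section{Proof of Theorem~\ref{thm:sample}}

Let $Y_i$ be the outcome string of run $i$, let $u_{\vec\alpha}$ be the standard basis vectors of $\mathbb R^M$, and put $X_i=u_{Y_i}-p$. The $X_i$ are independent, have mean zero, and sum to $N(\hat p-p)$. Also $\|X_i\|_2^2=1-2p(Y_i)+\|p\|_2^2\le2$. With $r=\lceil\ln(1/\delta)\rceil$, expand
\begin{multline}
N^{2r}\,\mathbb E\|\hat p-p\|_2^{2r}\\
=\sum_{i_1,\dots,i_{2r}=1}^N
\mathbb E\big[\langle X_{i_1},X_{i_2}\rangle\cdots\langle X_{i_{2r-1}},X_{i_{2r}}\rangle\big].
\end{multline}
Each term is at most $2^r$, by the Cauchy--Schwarz inequality. A term vanishes if some index $i$ occurs exactly once, since the product is then linear in $X_i$, which is centered and independent of the other vectors.

The remaining tuples use at most $r$ distinct indices. If $N\ge r$, their number is at most $\binom Nr r^{2r}\le(eNr)^r$, because $r^r/r!\le e^r$. If $N<r$, even the total number $N^{2r}$ of tuples is below this bound. Hence
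\begin{equation}
\mathbb E\|\hat p-p\|_2^{2r}\le(2er/N)^r .
\end{equation}
Since $\|\hat\Upsilon-\Upsilon\|=\|T(\hat p-p)\|\le\kappa\|\hat p-p\|_2$, Markov's inequality gives
\begin{equation}
\mathbb P\big(\|\hat\Upsilon-\Upsilon\|\ge\varepsilon\big)
\le\Big(\frac{2er\kappa^2}{N\varepsilon^2}\Big)^r\le e^{-r}\le\delta,
\end{equation}
where the second step uses Eq.~\eqref{eq:N} and $2e^2<15$. \qed

\end{document}
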